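# A Short Proof of the 2-Approximation for Covering Partially Ordered Items on Out-Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *covering partially ordered items on out-trees* (CT), the vertices of a rooted tree have nonnegative sizes, and the tree must be covered by as few ancestor-closed sets of size at most $k$ as possible. The main theorem of Doron-Arad, Kortsarz, Naor, Schieber and Shachnai is a polynomial-time 2-approximation for CT. The same ratio follows from earlier work of Nagarajan and Ravi on vehicle routing.

We give a simpler proof. A single run of NextFit over the vertices, in any depth-first order, covers every feasible instance with at most $2\cdot\mathrm{OPT}-1$ sets. The analysis is one short counting lemma and needs no preprocessing or decomposition of the tree. The lemma also lowers from 10 to 2 the guarantees of Das, Dereniowski and Uznański for exploring a tree by piecemeal depth-first search.

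## 1 Introduction

When items are arranged in a hierarchy, storing an item often requires storing everything above it. Doron-Arad et al. [3] model this by the problem of *covering partially ordered items on out-trees* (CT). We are given an out-tree $T=(V,E)$ with root $r$, a capacity $k\in\mathbb N$, and sizes $s:V\to[0:k]$. Here $[i:j]=\{i,i+1,\dots,j\}$, and we write $s(U)=\sum_{u\in U}s(u)$. A set $U\subseteq V$ is a *configuration* if $s(U)\le k$ and $U$ contains all ancestors of its members. A *feasible solution* is a list of configurations whose union is $V$. We seek a shortest such list, and denote its length by $\mathrm{OPT}$. Bin packing is the case of a star whose root has size zero.

The main theorem of [3] gives a polynomial-time 2-approximation for CT. The algorithm works in rounds. It selects *anchor* vertices, packs the subtrees below each anchor, and postpones some leftover vertices to later rounds. The analysis bounds the optimum by a nested induction over the anchors and the paths between them.

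The problem has also been studied under other names. If the size of each non-root vertex is moved to its incoming edge, configurations become tours from $r$ of length at most $2(k-s(r))$. This is *distance-constrained vehicle routing* on trees, which is also equivalent to *virtual machine packing* on trees (see [4]). Sindelar, Sitaraman and Shenoy [7] gave a 3-approximation for the packing version. Nagarajan and Ravi [6] gave a 2-approximation for the routing version, and theirs is the simplest earlier proof of the theorem that we know. They make the tree binary, and then repeatedly remove a deepest subtree that one tour cannot cover, spending two tours on it. They show that $q$ such disjoint *heavy clusters* force $q+1$ tours. This step combines an induction, a matching of tours to clusters obtained from Hall's theorem, and a comparison of lengths.¹ Later, Dufay, Mathieu and Zhou [4] obtained a ratio of about $1.691+\varepsilon$ in pseudo-polynomial time.

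A more naive approach is to traverse the tree depth first and start a new tour whenever the current one is exhausted. Das, Dereniowski and Uznański [2] call this *piecemeal DFS*. By a much longer analysis, they show that it is within a factor of 10 of optimal, both in the number of tours and in their total length [2, Theorems 1 and 2]. In the language of CT, it is the classical NextFit rule [5] applied in depth-first order. The order matters: in an arbitrary order, NextFit performs poorly already for bin packing with setup weights, which corresponds to trees of depth two [1].

¹ This outline of the argument in [6] is from memory. None of our proofs relies on a cited result.

### 1.1 Our results

We show that the naive algorithm already achieves the ratio of [3,6].

**Theorem 1.1.** *For every feasible instance of CT and every depth-first order of its vertices, NextFit returns in polynomial time a feasible solution with at most $2\cdot\mathrm{OPT}-1$ configurations. In particular, CT admits a polynomial-time 2-approximation.*

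Neither the algorithm nor the existence of a 2-approximation is new. Our contribution is the analysis. It needs none of the anchors, rounds and leftovers of [3], and none of the binarization, clusters and matching of [6]. The bound $2\cdot\mathrm{OPT}-1$ is tight for this algorithm.

The same analysis improves both bounds of [2]. A *route* is a closed walk from the root, of length at most a given bound $B$.

**Theorem 1.2.** *Consider a rooted tree with nonnegative edge lengths in which every vertex is within distance $B/2$ of the root. Suppose that $t$ routes of total length $L$ visit all its vertices. Then piecemeal DFS uses at most $2t-1$ routes, of total length at most $2L$.*

**Techniques:** Call a vertex an *opener* if NextFit starts a configuration at it. We prove the approximation bound for all subtrees at once: if a feasible solution uses a vertex $v$ exactly $q$ times, then the subtree of $v$ has fewer than $2q$ openers. In a deepest counterexample, pairing up the openers gives $q$ sets of size more than $k$. Yet no vertex occurs in these sets more often than in the $q$ configurations that contain $v$, which is impossible.

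The pairing comes from the textbook analysis of NextFit for bin packing, and pairs of sets are central in [3,6] as well. Counting the occurrences of each vertex in a feasible solution is also the basis of the lower bound in [3]. What we add is that, because subtrees are intervals of the depth-first order, the number of openers below a vertex controls how many of the overfull sets contain it.

**Organization:** Section 2 contains the complete proof of Theorem 1.1, and Section 3 lists two open problems. Theorem 1.2 is derived in Appendix A.

## 2 Approximation Algorithm for CT

We count each vertex among its own ancestors, but not among its own descendants. For $U\subseteq V$, let $\mathrm{Ancs}(U)$ be the set of all ancestors of vertices in $U$, and write $\mathrm{Ancs}(v)$ for $\mathrm{Ancs}(\{v\})$. Let $T_v$ be the set consisting of $v$ and its descendants. Thus,
$$u\in \mathrm{Ancs}(U)\iff T_u\cap U\neq\emptyset. \tag{1}$$
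An instance is feasible exactly when $s(\mathrm{Ancs}(v))\le k$ for all $v$. This is easy to test, and we assume that it holds.

Name the vertices $1,\dots,n$ in the order in which a depth-first search from $r$ discovers them. Then **every set $T_v$ is an interval** of $[1:n]$.

**Algorithm 1** NextFit in depth-first order

```
Input:  A feasible instance, with vertices 1, ..., n in depth-first order
Output: A feasible solution Q_1, ..., Q_m

1: m ← 1;  Q_1 ← {1}                       ▷ the root is an opener
2: for v = 2 to n do
3:     if s(Q_m ∪ Ancs(v)) ≤ k then
4:         Q_m ← Q_m ∪ Ancs(v)
5:     else
6:         m ← m + 1;  Q_m ← Ancs(v)       ▷ v is an opener
7: return Q_1, ..., Q_m
```

Each $Q_i$ is a configuration, and every vertex is covered when it is examined. Each iteration takes $O(n)$ elementary operations, so the running time is polynomial even when $k$ is given in binary.

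The *openers* are the root and the vertices for which Line 6 is executed. There are exactly $m$ of them. Any two openers $x<y$ satisfy
$$s\big(\mathrm{Ancs}([x:y])\big)>k. \tag{2}$$
Indeed, if $x'\le y$ is the first opener after $x$, then $\mathrm{Ancs}([x:x'])$ is the set that failed the test in Line 3 for $v=x'$, and it is contained in $\mathrm{Ancs}([x:y])$.

Fix any feasible solution $\mathcal P$, and let $p(v)\ge1$ be the number of its configurations that contain $v$.

**Lemma 2.1.** *For every $v\in V$, the set $T_v$ contains fewer than $2p(v)$ openers.*

*Proof.* Suppose not, and let $v$ be a deepest vertex for which the statement fails. Let $q=p(v)$, and let $P_1,\dots,P_q$ be the configurations of $\mathcal P$ that contain $v$. Choose openers
$$x_1<y_1<x_2<y_2<\dots<x_q<y_q$$
in $T_v$, and put $H_j=\mathrm{Ancs}([x_j:y_j])$.

We claim that every vertex $u$ lies in at least as many of the sets $P_j$ as of the sets $H_j$. Since $[x_j:y_j]\subseteq T_v$, the sets $H_j$ contain only ancestors and descendants of $v$. Hence there are two cases to check.

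- *$u$ is an ancestor of $v$.* Then $u$ lies in all $q$ sets $P_j$.

- *$u$ is a descendant of $v$.* Every configuration containing $u$ contains $v$, so $u$ lies in exactly $p(u)$ of the sets $P_j$. Suppose that it lies in more of the sets $H_j$. Then $u\in H_a\cap H_b$ for some $a,b$ with $b-a\ge p(u)$. By (1), the interval $T_u$ meets both $[x_a:y_a]$ and $[x_b:y_b]$. It therefore contains the $2(b-a)\ge 2p(u)$ openers $y_a,x_{a+1},\dots,y_{b-1},x_b$, contrary to the choice of $v$.

This proves the claim. Weighting each vertex by its size and using (2), we get the contradiction
$$qk<\sum_{j=1}^q s(H_j)\le\sum_{j=1}^q s(P_j)\le qk. \qquad\square$$

**Proof of Theorem 1.1:** Apply Lemma 2.1 with $\mathcal P$ optimal and $v=r$. All $m$ openers lie in $T_r$, so $m\le 2p(r)-1\le 2\cdot\mathrm{OPT}-1$. $\square$

The usual bin packing example shows that this bound is attained. Take a star with a root of size zero and $2k-1$ leaves of sizes $1,k,1,\dots,k,1$, in this order. Algorithm 1 puts each leaf in a separate configuration. An optimal solution puts the $k$ leaves of size 1 together, so $\mathrm{OPT}=k$.

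## 3 Open problems

No polynomial-time algorithm for CT has a ratio below $3/2$ unless $\mathrm P=\mathrm{NP}$ [3,6]. We do not know the best achievable ratio. In particular, can a ratio below 2, such as the one obtained in pseudo-polynomial time in [4], be achieved by a greedy rule with a comparably short analysis?

The covering problem in [3] is defined on arbitrary directed graphs. Our proof uses two properties of trees: the sets $T_v$ are intervals of a common order, and any two of them are nested or disjoint. It would be interesting to know whether the first property alone permits a constant ratio.

## Appendix A: Guarantees for Piecemeal DFS

Piecemeal DFS [2] fixes a depth-first traversal of the tree. Each route goes directly from $r$ to the point where the previous route left the traversal; the first route starts at the beginning of the traversal. The route then follows the traversal as long as the length it has walked, plus its distance from $r$, stays at most $B$. Finally, it returns directly to $r$.

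**Proof of Theorem 1.2:** Set $k=B/2$ and $s(r)=0$. For $v\neq r$, let $s(v)$ be the length of the edge entering $v$. These numbers need not be integers, but Lemma 2.1 does not use integrality.

A route crosses each of its edges at least twice. Its vertex set is therefore a configuration whose size is at most half the length of the route. Thus the $t$ given routes yield a feasible solution $\mathcal P$ with
$$p(r)=t\qquad\text{and}\qquad 2\sum_{v\in V}p(v)s(v)\le L.$$

While a route of piecemeal DFS follows the traversal, its length so far plus its distance from $r$ equals twice the size of the set of vertices it has visited. Indeed, this holds when the route joins the traversal. An upward step changes neither quantity, and a downward step to a new vertex $v$ adds $2s(v)$ to both.

Hence a route leaves an unfinished traversal exactly when the next new vertex $v$ fails the test in Line 3. The following route goes to the parent of $v$ and then to $v$, which is possible since $s(\mathrm{Ancs}(v))\le k$. It follows that the $i$-th route has vertex set $Q_i$ and length $2s(Q_i)$. By Lemma 2.1, there are at most $2t-1$ routes.

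To bound their length, split $[1:n]$ into $m$ consecutive blocks, each starting at an opener. Then $Q_i$ is the set of ancestors of the $i$-th block. By (1), $v\in Q_i$ exactly when this block meets $T_v$. Since $T_v$ is an interval, every block that meets it, except possibly the first, has its opener in $T_v$. By Lemma 2.1, $v$ therefore lies in at most $2p(v)$ of the sets $Q_i$. The total length is
$$2\sum_{i=1}^m s(Q_i)\le 4\sum_{v\in V}p(v)s(v)\le 2L. \qquad\square$$
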